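# THE SCENARIO COMPLEXITY OF MONOTONE STOCHASTIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scenarios are needed to reproduce, with accuracy $\varepsilon$, the solutions of a convex stochastic program or, more generally, of a monotone stochastic generalized equation in $\mathbb R^n$. Scenarios are selected from the given family and weighted at will, and accuracy is the uniform distance between resolvents on the unit ball. Suppose only that finite averages of the scenario operators are maximal monotone and can approach the true operator. Then the worst-case number has exact order $\varepsilon^{-(n-1)}$ for each $n\ge4$, and this order up to logarithms for $n=3$. For operators bounded by one, the order is $n\varepsilon^{-2}\log(1/\varepsilon)$ when $n\ge6$, so that independent sampling is optimal in the worst case. The exponent $2$ can be lowered if and only if $n\le4$. Stochastic linear programs with fixed recourse attain the lower bounds.

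**Keywords:** monotone operators, graphical convergence, scenario reduction, resolvents, partial coloring

## 1. Introduction.

Convex stochastic programs, convex-concave stochastic games and monotone stochastic variational inequalities can all be put in the form

$$\text{find } x\in\mathbb R^n \text{ such that } u\in \bar A(x), \tag{1.1}$$

where $u$ is given and $\bar A$ is an average of maximal monotone operators $A(\xi,\cdot)$. For the minimization of $Ef(x)-\langle u,x\rangle$ one takes $A(\xi,\cdot)=\partial f(\xi,\cdot)$ and $\bar A=\partial Ef$. The problem actually solved is

$$\text{find } x\in\mathbb R^n \text{ such that } u\in\sum_{i=1}^N w_iA(\xi_i,x)=:A_Q(x), \tag{1.2}$$

where the probability measure $Q$ gives weight $w_i>0$ to the scenario $\xi_i$. King and Wets [**9**] proved that for convex programs the sampled problems converge to the true one, even when feasibility depends on the scenario. At that level of generality sampling has no uniform rate, since an essential constraint may have arbitrarily small probability. We ask how large $N$ must be when $Q$ is well chosen.

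Let $N(n,\varepsilon)$ be the worst-case number of scenarios that brings the resolvents of $A_Q$ and $\bar A$ within $\varepsilon$ on the unit ball. We assume only that the operators $A_Q$ are maximal and that some sequence of them approaches $\bar A$. Our main result is that, for small $\varepsilon$,

$$c_n\,\varepsilon^{-(n-1)}\le N(n,\varepsilon)\le C_n\,\varepsilon^{-(n-1)}\qquad(n\ge4). \tag{1.3}$$

For $n=3$ the same holds with a factor $\log^2(1/\varepsilon)$ on the right. No moment, Lipschitz constant or dimension of $\xi$ enters.

Let $N_b(n,\varepsilon)$ be the corresponding number for operators with values in the unit ball, as arise from Lipschitz recourse costs. With absolute constants and for small $\varepsilon$,

$$c\,n\,\varepsilon^{-2}\log(1/\varepsilon)\le N_b(n,\varepsilon)\le C\,n\,\varepsilon^{-2}\log(1/\varepsilon)\qquad(n\ge6). \tag{1.4}$$

Independent sampling attains the upper bound. The exponent is still $2$ for $n=5$, whereas for $n\le4$ it is at most $(3n+1)/(n+3)<2$.

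The argument of [**9**] passes through conjugate functions, and a general monotone operator is not derived from any function. We work with the pairing $\langle u-u',x-x'\rangle$ instead. The central step covers the ball by simplices over which this pairing is $O(\delta)$ for a given bounded operator, and whose pieces of graph have total diameter $O(\delta^{-(n-1)/2})$. Few of these simplices can meet the surface where the operator becomes large. There we match the operator exactly at the vertices, and elsewhere we remove scenarios by partial coloring.

A strong law for monotone operators is given by Salim [**15**]. For subdifferentials of Lipschitz weakly convex losses, Davis and Drusvyatskiy [**3**] obtain the sampling rate $\sqrt{n/N}$ up to logarithms. The upper bound in (1.4) is a net argument of the same kind, and what is new in (1.4) is the lower bound. The scenario reduction methods of [**5**] and [**7**] measure distances between probability measures or between expected recourse functions.

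The closest results on selection concern special summands. Matoušek [**11**] and Reis and Rothvoss [**12**] treat sums of the functions $|\langle a,x\rangle|$. Siegel [**16**] approximates the gradient of an average of functions $\max\{0,\langle a,x\rangle+b\}$ with $O(\varepsilon^{-2n/(n+1)})$ terms. His exponent is below $2$ in every dimension, and (1.4) shows that this fails for general convex summands. Our scheme of repeated partial colorings comes from [**11**] and [**16**]. For normal cones, (1.3) is the counterpart of Dudley's theorem [**4**] on approximation by polytopes.

Some cases remain unsettled. We do not determine the order of $N(2,\varepsilon)$, the exponents of $N_b(n,\varepsilon)$ for $n=2,3,4$, or the logarithms in $N(3,\varepsilon)$ and $N_b(5,\varepsilon)$. The selection uses full knowledge of the problem, and we make no claim about its running time.

## 2. Graphical Approximation.

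The facts used about monotone operators are in [**14**], Chapter 12. The closed unit ball is $\mathbb B$, and $0<\varepsilon\le1/2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$ and may change from line to line.

We identify an operator with its graph, and say that a point $a=(x_a,u_a)$ lies *over* $x_a$. Put
$$q(a,b)=\langle u_a-u_b,\;x_a-x_b\rangle .$$
An operator $A$ is *monotone* if $q\ge0$ on $A\times A$, and *maximal* if it has no proper monotone extension. In that case its values are closed and convex, and its *resolvent* $J_A=(I+A)^{-1}$ is everywhere defined and nonexpansive. Since $q$ is a quadratic form in $a-b$, every convex combination $\bar a=\sum\pi_ja_j$ satisfies

$$q(\bar a,b)=\sum_j\pi_j\,q(a_j,b)-\tfrac12\sum_{j,l}\pi_j\pi_l\,q(a_j,a_l). \tag{2.1}$$

We compare maximal monotone operators by
$$\Delta(A,A')=\sup_{z\in\mathbb B}|J_A(z)-J_{A'}(z)|.$$
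Other balls and other proximal parameters reduce to this case by translation and scaling.

**Definition.** A family $\{A(\xi,\cdot)\mid\xi\in\Xi\}$ is *admissible* if $A_Q$ is maximal monotone for every finitely supported probability measure $Q$ on $\Xi$. A maximal monotone $\bar A$ is an *average* of the family if $\inf_Q\Delta(A_Q,\bar A)=0$. The number $N(n,\varepsilon)$ is the least $N$ such that every average of every admissible family on $\mathbb R^n$ has $\Delta(A_Q,\bar A)\le\varepsilon$ for some $Q$ with at most $N$ atoms. The number $N_b(n,\varepsilon)$ is defined in the same way for families with values in $\mathbb B$.

The meaning of $\Delta$ for problems (1.1) and (1.2) is as follows.

**Proposition 2.1.** *Suppose $\Delta(A,A')\le\varepsilon$, $u\in A(x)$ and $|x+u|\le1$. Then $u'\in A'(x')$ for some $x',u'$ with $|x'-x|=|u'-u|\le\varepsilon$.*

**Proof.** Take $x'=J_{A'}(x+u)$ and $u'=x+u-x'$. □

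A family of maximal monotone operators is admissible if the domains have a common interior point ([**14**], Corollary 12.44). So is a family of subdifferentials of polyhedral convex functions that are finite at a common point ([**13**], Theorem 23.8).

Averages of admissible families arise in two standard ways. First, let $f$ be a convex normal integrand such that $Ef(\bar x)$ is finite and $\partial f(\cdot,\bar x)$ has an integrable selection, for some $\bar x$. Sample means of $f$ then epi-converge almost surely to $Ef$ ([**9**], Theorem 2.3). By Attouch's theorem the resolvents of their subdifferentials converge ([**14**], Theorems 12.35 and 12.32), so $\partial Ef$ is an average.

Second, if $u_i\in A(\xi_i,x)$, then $x=J_{A_Q}(x+\sum w_iu_i)$, and therefore

$$|J_{A_Q}(z)-x|\le\Big|x+\sum w_iu_i-z\Big|. \tag{2.2}$$

Let $EA(x)$ be the set of expectations, under a probability measure $P$, of integrable selections of $A(\cdot,x)$. By (2.2) and the law of large numbers, $EA$ is an average whenever it is maximal. The same inequality gives two elementary bounds.

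**Proposition 2.2.** *One has $N(n,\varepsilon)\le C\varepsilon^{-n}$. If the values of an admissible family lie in $\mathbb B$ and $EA$ is maximal, then the empirical measure $Q$ of $N\ge16\varepsilon^{-2}$ independent observations satisfies $\Delta(A_Q,EA)\le\varepsilon$ with probability at least $1-(12/\varepsilon)^ne^{-N\varepsilon^2/32}$. The upper bound in (1.4) holds for all $n$.*

**Proof.** For the bounds on $N$ and $N_b$ we may assume $\bar A=EA$ with $P$ finitely supported. Take an $\varepsilon/4$-net $Z$ of $\mathbb B$ with at most $(12/\varepsilon)^n$ points. For $z\in Z$ and $x=J_{EA}(z)$, choose a selection $u_z(\xi)\in A(\xi,x)$ with mean $z-x$. By (2.2) and nonexpansiveness, it suffices that $Q$ reproduce each of these means within $\varepsilon/2$.

Carathéodory's theorem reproduces them exactly with $n|Z|+1$ atoms. In the bounded case, the error of a sample mean has expectation at most $N^{-1/2}\le\varepsilon/4$. By the bounded differences inequality, it exceeds $\varepsilon/2$ with probability at most $e^{-N\varepsilon^2/32}$. □

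A maximal monotone operator with bounded range has nonempty values everywhere and is upper semicontinuous. Hence the part of it over a simplex is connected. If $A$ is maximal monotone and has a point with $|u|<R$, its *truncation* is

$$A^{[R]}=\{(x+\lambda u,\,u)\mid (x,u)\in A,\ |u|\le R,\ \lambda\ge0,\ \lambda(R-|u|)=0\}. \tag{2.3}$$

Its inverse is the sum of $A^{-1}$ and the normal cone operator of $R\mathbb B$, so it is maximal monotone with bounded range. The closed convex sets $A(x)$ and $A^{[R]}(x)$ have the same elements of norm less than $R$. They therefore coincide whenever one of them is nonempty and lies in the open ball of radius $R$.

## 3. Cells of a Monotone Operator.

In this section $T$ is maximal monotone with values in $R\mathbb B$, and constants may also depend on $R$. A *level* is a number $\delta\in\{1,\frac12,\frac14,\dots\}$. A vector $h\in\mathbb B$ is *$\delta$-flat at $p$* if $q(a^+,a^-)\le\delta$ for some points $a^\pm\in T$ over $p\pm h$. By monotonicity, shortening a flat vector leaves it flat.

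For an $n$-simplex $S$ with vertices $x_0,\dots,x_n$, let $S^*$ be its dilation by $3n$ about its centroid. Define $\|h\|_S=\sum|\lambda_j|$, where $h=\sum\lambda_jx_j$ and $\sum\lambda_j=0$.

The next result is an operator analogue of the economic cap covering of Bárány and Larman [**1**]. Its proof uses the enlargements of Burachik, Iusem and Svaiter [**2**], and slowly varying norms as in Hörmander [**8**], §1.4.

**Proposition 3.1.** *For each level $\delta$ there are finitely many simplices $S\subset2\mathbb B$, called the cells of level $\delta$, that cover $\mathbb B$ and have their centroids in $\mathbb B$. There are also numbers $d(S)\ge\sqrt\delta$ such that:*

(a) *the part of $T$ over $S^*$ has diameter at most $d(S)$, and $q\le16\delta$ on it;*

(b) *$\delta\|h\|_S\le C\,d(S)|h|$ for all $h$, and $\|h\|_S\le C$ if $h$ is $\delta$-flat at a point of $S$;*

(c) *at most $C$ cells of levels $\delta$ and $\delta/2$ come within distance $c\delta$ of $S$;*

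(d) *$\sum_S d(S)\le C\delta^{-(n-1)/2}$. In particular there are at most $C\delta^{-n/2}$ cells of level $\delta$.*

**Proof.** Define
$$U(p)=\{w\mid q((p,w),a)\ge-\delta\ \text{ for all }a\in T\},\qquad
\|h\|_p=|h|+\frac1\delta\sup_{w,w'\in U(p)}\langle w-w',h\rangle .$$
The set $U(p)$ is closed and convex and contains $T(p)$. Sending $x_a$ to infinity shows that $U(p)\subset R\mathbb B$. Testing against points $a^\pm$ over $p\pm h$ gives

$$\|h\|_p\le|h|+2+q(a^+,a^-)/(2\delta). \tag{3.1}$$

Testing against a point over $(p+p')/2$ gives

$$\langle w-w',p-p'\rangle\ge-4\delta\qquad\text{for }w\in U(p),\ w'\in U(p'). \tag{3.2}$$

*Step 1: a converse to (3.1).* We claim that, for $a,b\in T$,

$$q(a,b)\le16\delta\quad\text{if }\ \|x_a-p\|_p<\tfrac12\ \text{ and }\ \|x_b-p\|_p<\tfrac12 . \tag{3.3}$$

Translate so that $p=0$ and $0\in T(0)$, and write $\psi(a)=\langle u_a,x_a\rangle\ge0$. Then $U(0)$ is the polar of $\{x_a/(\psi(a)+\delta)\mid a\in T\}$, a set whose convex hull is a neighborhood of $0$. By the bipolar theorem,
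$$\sup_{w\in U(0)}\langle w,h\rangle=\inf\Big\{\int(\psi+\delta)\,d\mu\ \Big|\ \int x\,d\mu=h\Big\},$$
where $\mu$ ranges over the finitely supported nonnegative measures on $T$.

If $\|h\|_0<\frac12$, there are thus measures $\mu^\pm$ with $\int x\,d\mu^\pm=\pm h$ whose sum $\mu$ has mass $|\mu|\le\frac12$ and $\int\psi\,d\mu\le\delta/2$. Any finitely supported measure $\nu$ satisfies
$$\tfrac12\iint q\,d\nu\,d\nu=|\nu|\int\psi\,d\nu-\Big\langle\int u\,d\nu,\int x\,d\nu\Big\rangle .$$
Since $q\ge0$ and $\int x\,d\mu=0$, we get
$$-\Big\langle\int u\,d\mu^+,h\Big\rangle\le\tfrac12\iint q\,d\mu^+d\mu^+\le\tfrac12\iint q\,d\mu\,d\mu\le\frac\delta4 .$$
For $a\in T$ over $h$, it follows that
$$0\le\int q(\cdot,a)\,d\mu^+\le\frac\delta2+\frac\delta4-(1-|\mu^+|)\,\psi(a),$$
so $\psi(a)\le2\delta$.

Given $a,b$ as in (3.3), add points of $T$ over $-x_a$ and $-x_b$. The sum of $q$ over the four sides of the resulting parallelogram is twice the sum of $\psi$ over its corners. This proves (3.3).

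*Step 2: the cells.* If $\|x-p\|_p<\frac14$ and $\|h\|_p=\frac14$, then (3.3) and (3.1) give $\|h\|_x\le11$. Hence $\|\cdot\|_x\le44\|\cdot\|_p$. Applying this once more with the roles exchanged, we find

$$\tfrac1{44}\|\cdot\|_p\le\|\cdot\|_x\le44\|\cdot\|_p\qquad\text{for }x\in M(p):=\{x\mid\|x-p\|_p\le\tfrac1{200}\}. \tag{3.4}$$

The midpoint of an element of $U(p)$ and an element of $T(p)$ lies in the set $U(p)$ of level $\delta/2$. So the norms at consecutive levels differ by a factor of at most $2$.

By John's theorem there is a simplex $S_p$ with centroid $p$ such that $S_p^*\subset M(p)$ and $S_p\supset\{x\mid\|x-p\|_p\le c\}$. Choose points $p_1,p_2,\dots$ of $\mathbb B$, each outside the preceding simplices $S_{p_k}$. Because $\|h\|_p\le(1+2R/\delta)|h|$, the process stops. The simplices obtained are the cells. Put
$$\eta(S)=\sqrt\delta+\sup_{x\in S^*}\operatorname{diam}U(x),\qquad Z(S)=\{x+u\mid x\in S^*,\ u\in T(x)\},$$
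and $d(S)=\eta(S)+\operatorname{diam}Z(S)$.

Monotonicity gives $|a-b|\le|(x_a+u_a)-(x_b+u_b)|$ on $T$, so (a) follows from (3.3). For $x\in S$ the norms $\|\cdot\|_S$ and $\|\cdot\|_x$ are comparable, so (b) follows from the definition of $\|\cdot\|_x$ and (3.1).

Consider the cells with $S^*\cap M(x)\ne\emptyset$. By (3.4), the norms at their centroids are comparable to $\|\cdot\|_x$. In that norm the centroids are $c$-separated and within distance $C$ of $x$. Therefore

$$\text{each }M(x)\text{ meets at most }C\text{ of the sets }S^*. \tag{3.5}$$

The same packing argument proves (c), since $M(x)$ contains a Euclidean ball of radius $c\delta$ about $x$.

*Step 3: bounded overlap.* By John's theorem in the affine hull of $U(x)$, there is a point $w_x$ with $w_x+\frac1{2n}(U(x)-U(x))\subset U(x)$. Every $w\in\hat U(x):=\frac12(w_x+U(x))$ then satisfies $w+\frac1{4n}(U(x)-U(x))\subset U(x)$. Define the open sets
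$$V(x)=x+\hat U(x)+\sqrt\delta\,\operatorname{int}\mathbb B,\qquad V(S)=\bigcup_{x\in S^*}V(x).$$
Fix $z$, and let $X=\{x\mid z\in V(x)\}$. For $x,x'\in X$ there are $w\in\hat U(x)$ and $w'\in\hat U(x')$ with $|x+w-x'-w'|\le2\sqrt\delta$. Apply (3.2) to $w'$ and to all points of $w+\frac1{4n}(U(x)-U(x))$. This gives
$$\frac1{4n}\sup_{v,v'\in U(x)}\langle v-v',x-x'\rangle\le4\delta+\langle w-w',x-x'\rangle\le4\delta+2\sqrt\delta\,|x-x'|-|x-x'|^2 .$$
Hence $\|x-x'\|_x\le C$. By the triangle inequality, $X$ has diameter at most $2C$ in the single norm $\sup_{x\in X}\|\cdot\|_x$. It is therefore covered by at most $C$ sets $M(x)$ with $x\in X$.

By (3.5), $z$ belongs to at most $C$ of the sets $V(S)$. All these sets lie in a ball of radius $R+3$, so $\sum_S\operatorname{vol}V(S)\le C$.

*Step 4: volume.* Write $\eta=\eta(S)$. By (3.4), $\sqrt\delta+\operatorname{diam}U(x)\ge c\eta$ for all $x\in S^*$. The set $V(x)$ contains the $\sqrt\delta$-neighborhood of a segment of length $\frac12\operatorname{diam}U(x)$, so its volume is at least $c\eta\,\delta^{(n-1)/2}$. It also lies within distance $\eta$ of every point of $x+T(x)$.

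The connected set $Z(S)$ contains at least $c\,d(S)/\eta$ points at mutual distance at least $3\eta$, and the corresponding sets $V(x)$ are disjoint. Thus $\operatorname{vol}V(S)\ge c\,d(S)\,\delta^{(n-1)/2}$, which proves (d). □

We shall combine cells of different levels. Suppose that each cell with level in $[\theta,1]$ has been declared *good* or *bad*. We *select* the bad cells of level $\theta$, the good cells of level $1$, and the good cells that meet a bad cell of twice their level.

**Lemma 3.2.** *The selected cells cover $\mathbb B$. The number of good selected cells of level $\delta<1$ is at most $C$ times the number of bad cells of level $2\delta$.*

**Proof.** Given $p\in\mathbb B$, fix at each level a cell containing $p$. The highest good one among these is selected. If none is good, the lowest is selected. The count follows from (c). □

## 4. Selection of Scenarios.

A *test* on $s\in\mathbb R^m$ is an inequality $|\langle s,v\rangle|\le\lambda|v|$ with $\lambda\ge0$. Its *cost* is $e^{-\lambda^2/16}$, so a homogeneous linear equation costs $1$.

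**Lemma 4.1.** ([**10**], Theorem 4) *If finitely many tests have total cost at most $m/16$, then they are passed by some $s\in[-1,1]^m$ with at least $m/4$ coordinates equal to $-1$.*

The cited theorem gives $m/2$ coordinates arbitrarily close to $\pm1$. The form above follows by compactness and a possible change of sign.

From now on $s\in[-1,1]^m$. A *split point* of a sum $\sum_{i=1}^m T_i$ of monotone operators is a tuple $b=(x;u_1(b),\dots,u_m(b))$ with $u_i(b)\in T_i(x)$. It represents the point $(x,\sum u_i(b))$ of the sum. For two split points, $q=\sum q_i$, where $q_i\ge0$ is the pairing for $T_i$. We write
$$G(b)=\sum_i s_i\,u_i(b).$$

**Lemma 4.2.** *Let $T$ be maximal monotone with values in $R\mathbb B$. Suppose that on $2\mathbb B$ one has $T=\sum T_i$, where $T_i$ is monotone with values in $L_i\mathbb B$ and $\sum L_i\le R$. Let $\theta$ be a level, put $\Lambda=\log(4/\theta)$, and consider either of the cases*

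$$\text{(i)}\ \ n\ge3,\ \ \ell=1,\ \ k=\theta^{-\frac{2n-2}{n+1}}\Lambda;\qquad\quad\text{(ii)}\ \ n\ge2,\ \ \ell=\sqrt\theta,\ \ k=\theta^{-\frac{3n+1}{2n+6}}\Lambda .$$

*There are finitely many tests, of total cost at most $Ck$, which force $|\langle G(b),h\rangle|\le C\theta$ whenever $b$ is a split point over $p\in\mathbb B$, $h$ is $\theta$-flat at $p$, and $|h|\le\ell$. Here $C$ depends only on $n$ and $R$.*

**Proof.** For each cell $S$ of $T$, of level $\delta\ge\theta$, fix split points $a_j$ over its vertices $x_j$. Let $(b,h)$ be as in the statement, with $p=\sum\pi_jx_j\in S$. Define the residual $r\in\mathbb R^m$ by
$$r_i=\Big\langle u_i(b)-\sum_j\pi_ju_i(a_j),\;h\Big\rangle .$$
Write $h=\sum\lambda_jx_j$ with $\sum\lambda_j=0$. For any split point $e$ over $x\in S$,
$$\langle u_i(e),h\rangle=\sum_j\lambda_j\langle u_i(a_j),x_j-x\rangle-\sum_j\lambda_j\,q_i(a_j,e).$$
The first sum is affine in $x$, so it cancels in $r_i$. By Proposition 3.1(a),

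$$\sum_i|r_i|\le32\,\delta\|h\|_S,\qquad\text{and also}\qquad|r_i|\le2L_i|h|. \tag{4.1}$$

Impose $s_i=0$ for the at most $Rk$ indices with $L_i>1/k$. Let $r'$ be $r$ with those coordinates set to zero. From (4.1), Proposition 3.1(b) and $|h|\le\|h\|_S\,d(S)$, we obtain
$$|r'|^2\le C\,\omega(S)/k,\qquad\omega(S):=\min\{\delta\,d(S),\ \delta\ell,\ \ell^2d(S)\}.$$

Put $\beta=k\theta^2/\Lambda$, and call $S$ bad if $\omega(S)>\beta$. We count the bad cells by Proposition 3.1(d). In case (i), $\beta=\theta^{4/(n+1)}$, and a bad cell has $\delta>\beta$ and $d(S)>\beta/\delta$. Their number is at most
$$C\sum_{\delta>\beta}\beta^{-1}\delta^{(3-n)/2}\le C\beta^{-(n-1)/2}\Lambda=Ck .$$
In case (ii), $\beta=\theta^{(n+11)/(2n+6)}$, and a bad cell has $\delta>\beta/\ell$ and $d(S)>\beta/\ell^2$. Their number is at most
$$C\sum_{\delta>\beta/\ell}\ell^2\beta^{-1}\delta^{-(n-1)/2}\le C\,\ell^{(n+3)/2}\beta^{-(n+1)/2}=Ck/\Lambda .$$

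By Lemma 3.2, at most $Ck$ selected cells cover $\mathbb B$. Impose $G(a_j)=0$ at all their vertices. If $p$ lies in a selected cell, then $\langle G(b),h\rangle=\langle s,r'\rangle$. If that cell is bad, it has level $\theta$, and (4.1) gives the conclusion. For all remaining pairs $(b,h)$ the cell is good, and $|r'|\le C\theta/\sqrt\Lambda$.

To treat these pairs with finitely many tests, consider the vectors $g(b,h)=(\langle u_i(b),h\rangle)_{i\le m}$. Their $\ell_1$-norms are at most $R$. By (4.1) at level $\theta$, each lies within $\ell_1$-distance $C\theta$ of one of at most $C\theta^{-n/2}$ subspaces of dimension at most $n(n+1)$. So we can choose at most $e^{C\Lambda}$ of the remaining pairs whose vectors $g$ form a $C\theta$-net, in $\ell_1$, for all of them.

For each chosen pair impose the test with $v=r'$ and $\lambda=4\sqrt{C\Lambda}$. These tests cost at most $1$ in total, and they give $|\langle G(b),h\rangle|\le C\theta$ on the net. Since $\langle G(b),h\rangle=\langle s,g(b,h)\rangle$ and $|s_i|\le1$, the bound extends to every pair. □

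For a sum $A=\sum A_i$ of monotone operators, let $A_s=\sum(1+s_i)A_i$, where the terms with $s_i=-1$ are omitted. Adding $G(b)$ to the second coordinate of the point represented by $b$ gives a point of $A_s$. The next lemma turns control along flat vectors into control of solutions.

**Lemma 4.3.** *Let $(x,u)\in A$ and $(y,v)\in A_s$ satisfy $x+u=y+v$. Let $I$ be the closed middle third of $[x,y]$, and let $\tau\le1$. Suppose that $A$ has nonempty values on $I$. Suppose also that $|\langle G(b),h\rangle|\le K\tau$ whenever $b$ is a split point over $p\in I$, $h$ is $\tau$-flat for $A$ at $p$, $|h|\le\sqrt\tau$ and $p\pm h\in I$. Then $|x-y|\le C\sqrt\tau$, where $C$ depends only on $K$.*

**Proof.** Let $D=|y-x|$. We may assume $D\ge2K\sqrt\tau$. Put $e=(y-x)/D$, so that $u-v=De$. For $t\in[D/3,2D/3]$ choose a split point $b_t$ representing a point $(x+te,u_t)$, and set $\varphi(t)=\langle u_t-v,e\rangle$. By monotonicity of $A$, the function $\varphi$ is nondecreasing and $\varphi\ge D$. By monotonicity of $A_s$,
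$$\langle G(b_t),e\rangle\le-\varphi(t).$$

Let $t_0=D/3$, $h_j=2K\tau/\varphi(t_j)\le\sqrt\tau$ and $t_{j+1}=t_j+2h_j$. While $t_{j+1}\le2D/3$, we have $|\langle G(b_{t_j+h_j}),h_je\rangle|\ge2K\tau$. So $h_je$ is not $\tau$-flat at that point, which means that $2h_j(\varphi(t_{j+1})-\varphi(t_j))>\tau$. Equivalently,
$$\varphi(t_{j+1})>\Big(1+\frac1{4K}\Big)\varphi(t_j).$$
Since $\varphi(2D/3)$ is finite, the sequence eventually leaves the interval. Summing a geometric series gives $D/3\le\sum2h_j\le4K(1+4K)\tau/D$. □

We now set up one round of selection in an admissible family. Let $Q$ have atoms $\xi_1,\dots,\xi_m$ with weights $w_i$, and put
$$x^0=J_{A_Q}(0),\qquad A_i(x)=w_i\,[A(\xi_i,x+x^0)+x^0],\qquad A=\sum A_i .$$
Then $(0,0)\in A$. We always impose $\sum s_iw_i=0$, and $G(b)=0$ for one split point $b$ representing $(0,0)$. The weights $(1+s_i)w_i$ then define a probability measure $Q_s$. The operator $A_s$ is maximal and contains $(0,0)$, and $\Delta(A,A_s)=\Delta(A_Q,A_{Q_s})$. Each $z\in\mathbb B$ can be written as

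$$z=x+u=y+v,\qquad(x,u)\in A,\quad(y,v)\in A_s,\quad x,u,y,v\in\mathbb B. \tag{4.2}$$

**Lemma 4.4.** *Fix $\gamma>0$ and $\kappa\ge0$. Suppose that, for every $Q$ and every level $\tau$, finitely many further tests of total cost at most $C\tau^{-\gamma/2}\log^\kappa(4/\tau)$ force $|x-y|\le C\sqrt\tau$ in (4.2) for all $z\in\mathbb B$. Then every average of the family is within $\varepsilon$ of some $A_Q$ with at most $C'\varepsilon^{-\gamma}\log^\kappa(1/\varepsilon)$ atoms, where $C'$ depends only on $C,n,\gamma,\kappa$.*

**Proof.** Put $e(m)=(m^{-1}\log^\kappa m)^{1/\gamma}$. When $m$ exceeds a constant, we can choose $\sqrt\tau$ of order $e(m)$ so that all the tests together cost at most $m/16$. Lemma 4.1 then removes at least a quarter of the atoms, with error $O(e(m))$.

Start within $\varepsilon/2$ of the average, and repeat until at most $N$ atoms remain. The successive values of $m$ exceed $N$ and decrease at least geometrically, so the errors add up to $O(e(N))$. This is at most $\varepsilon/2$ for $N$ of the stated size. □

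**Theorem 4.5.** *For $n\le4$, one has $N_b(n,\varepsilon)\le C\,\varepsilon^{-(3n+1)/(n+3)}\log(1/\varepsilon)$.*

**Proof.** The case $n=1$ is in Proposition 2.2. Otherwise note that $|x^0|\le1$, so $A_i$ has values in $2w_i\mathbb B$. Apply Lemma 4.2(ii) with $T=A$, $R=2$ and $\theta=\tau$, and then Lemmas 4.3 and 4.4. □

In general the summands may be unbounded, and removing one may enlarge the domain. Both difficulties are handled by the main theorem.

**Theorem 4.6.** *Let $\bar A$ be an average of an admissible family on $\mathbb R^n$, where $n\ge3$. Then $\Delta(A_Q,\bar A)\le\varepsilon$ for some $Q$ whose number of atoms is at most*
$$C\,\varepsilon^{-(n-1)}\quad\text{if }n\ge4,\qquad\qquad C\,\varepsilon^{-2}\log^2(1/\varepsilon)\quad\text{if }n=3 .$$
*The constant depends only on $n$.*

**Proof.** Fix a level $\tau$. Take the cells of $T=A^{[4]}$ with levels in $[\tau,1]$, and write $k(\theta)$ for the number in Lemma 4.2(i).

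*Step 1: choice of a radius.* Given $\rho\in[2,3]$, call $S$ bad if some point of $T$ over $S^*$ has $|u|=\rho$. Let $n_\delta$ be the number of bad cells of level $\delta$. For $\rho$ uniformly distributed, $S$ is bad with probability at most $d(S)$. By Proposition 3.1(d), we can therefore fix $\rho$ so that

$$\sum_\delta n_\delta\,k(\tau/\delta)\le C\,\Sigma,\qquad\Sigma:=\sum_{\tau\le\delta\le1}\delta^{-(n-1)/2}\,k(\tau/\delta). \tag{4.3}$$

For $n\ge4$ we have $\frac{2n-2}{n+1}<\frac{n-1}2$, so $\Sigma\le C\tau^{-(n-1)/2}$. For $n=3$ the two exponents are equal, and $\Sigma\le C\tau^{-1}\log^2(4/\tau)$. By Lemma 4.4, it is enough to find tests of cost at most $C\Sigma$ that force $|x-y|\le C\sqrt\tau$ in (4.2).

*Step 2: inner cells.* Call a good selected cell $S$ *inner* if some point of $T$ over it has $|u|<\rho$. By connectedness this holds for all points of $T$ over $S^*$. Hence $A=T$ on $S^*$.

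Let $S$ be inner, of level $\delta$. Choose an affine map $x=p_0+Mx'$ under which $S$ corresponds to a regular simplex inscribed in $\mathbb B$. Then $S^*$ corresponds to a simplex containing $3\mathbb B$. Put $A_i'(x')=\delta^{-1}M^{\top}A_i(x)$, a change of variables that divides all pairings by $\delta$.

Fix split points $a_j$ over the vertices $x'_j$ of the larger simplex, and let $\mu_i=\max_{j,l}q_i(a_j,a_l)$ in the new variables. Then $\sum\mu_i\le C$. Interpolate the values $u_i(a_j)$ by an affine map. A quadratic form is determined by its values on the edges of a simplex, so the symmetric part of this map has norm at most $C\mu_i$. Let $K_i$ be the sum of its constant and skew-symmetric parts.

The operator $T_i=A_i'-K_i$ has the same pairings as $A_i'$, and its chosen vertex values have norm at most $C\mu_i$. If $x'\in2\mathbb B$ and $w\in T_i(x')$, monotonicity gives $\langle w,x'_j-x'\rangle\le C\mu_i$ for every $j$. The convex hull of the vectors $x'_j-x'$ contains $\mathbb B$, so $|w|\le C\mu_i$.

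Thus $\sum T_i$ is maximal monotone and bounded by $C$ on $2\mathbb B$. There it agrees with its truncation at a larger radius depending only on $n$. Impose the equations $\sum s_iK_i=0$, together with the tests of Lemma 4.2(i) for this truncation, with $\theta=\tau/\delta$.

If $h$ is $\tau$-flat for $T$ at $p\in S$, then $|M^{-1}h|\le C$ by Proposition 3.1(b). So $M^{-1}h/C$ is $\theta$-flat for the truncation. Returning to the original variables, we obtain

$$|\langle G(b),h\rangle|\le C\tau\qquad\text{for every split point }b\text{ over }p. \tag{4.4}$$

By Lemma 3.2 and (4.3), the tests for all inner cells cost at most $C\Sigma$.

*Step 3: boundary cells.* Let $Y$ be the set of points of $\mathbb B$ that lie in a bad cell of level $\tau$. A *boundary cell* is a cell of level $\tau$ that contains a point of $\mathbb B$ within distance $24\tau$ of $Y$. Applying Proposition 3.1(c) a bounded number of times shows that there are at most $Cn_\tau\le C\Sigma$ boundary cells.

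Over each vertex of a boundary cell choose a point $a_j=(x_j+\lambda_ju_j,u_j)$ of $T$, with $(x_j,u_j)\in A$ as in (2.3). Impose $G=0$ at a split point representing $(x_j,u_j)$. Then $(x_j,u_j)$ belongs to both $A$ and $A_s$. For $b\in A\cup A_s$ with $|u_b|\le4$,
$$q(a_j,b)=q((x_j,u_j),b)+\lambda_j\langle u_j-u_b,u_j\rangle\ge0 .$$
By (2.1) and Proposition 3.1(a), for every $p$ in a boundary cell there is a vector $w$ such that

$$q((p,w),b)\ge-8\tau \tag{4.5}$$

for all $b\in A\cup A_s$ with $|u_b|\le4$. Call a point $p$ *secured* if some $w$ satisfies (4.5) for all $b\in A\cup A_s$ with $|u_b|\le1$.

*Step 4: every $p\in\mathbb B$ is secured or lies in an inner cell.* Since $A^{[\rho]}(p)\ne\emptyset$, we can write $p=x_a+\lambda u_a$, where $a\in A$, $|u_a|\le\rho$, $\lambda\ge0$ and $\lambda(\rho-|u_a|)=0$.

Suppose $|u_a|<\rho$. Then $u_a\in T(p)$, so any selected cell containing $p$ is an inner cell or a boundary cell.

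Suppose $|u_a|=\rho$. Since $\langle x_a,u_a\rangle\ge0$, the segment from $x_a$ to $p$ lies in $\mathbb B$. Also $a\in T$, so $x_a\in Y$. The point $p'=x_a+\min\{\lambda,8\tau\}u_a$ therefore lies in a boundary cell. If $p'=p$, we are done.

Otherwise take the vector $w$ that Step 3 provides for $p'$, and use (4.5) with $b=a$. This gives $\langle w,u_a\rangle\ge\rho^2-1\ge\rho$. For $b\in A\cup A_s$ with $|u_b|\le1$, it follows that
$$q((p,w),b)=q((p',w),b)+(\lambda-8\tau)\langle w-u_b,u_a\rangle\ge-8\tau .$$
So $p$ is secured.

*Step 5: conclusion.* In (4.2), let $D=|y-x|>0$ and $e=(y-x)/D$. Suppose that some point $p=x+te$ of the middle third is secured. Then
$$t\,\langle w-u,e\rangle\ge-8\tau,\qquad(D-t)\,\langle v-w,e\rangle\ge-8\tau .$$
Dividing by $t$ and $D-t$ and adding gives $-D=\langle v-u,e\rangle\ge-48\tau/D$, that is, $D^2\le48\tau$.

If no such point is secured, inner cells cover the middle third. There $A=T$ and (4.4) holds, so Lemma 4.3 gives $D\le C\sqrt\tau$. □

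## 5. Application to Linear Programs with Recourse.

Let $f(\xi,x)$ be the total cost of a decision $x$ in a two-stage stochastic linear program, with the value $+\infty$ when either stage is infeasible. Assume the hypotheses of [**9**], Theorem 3.1: the recourse matrix is fixed, $Ef$ is finite somewhere, and the products of second-stage costs with entries of the technology matrix and of the right-hand side are integrable. By that theorem, sample means of $f$ epi-converge almost surely to $Ef$.

Off a null set, the functions $f(\xi,\cdot)$ are polyhedral and finite at a common point. Hence $\partial Ef$ is an average of an admissible family, and Theorem 4.6 applies for $n\ge3$. Its bound is independent of the distribution and of the size of the second stage, and relatively complete recourse is not needed. We now show that linear recourse problems also attain the lower bounds in (1.3) and (1.4).

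**Theorem 5.1.** *For $n\ge2$ and small $\varepsilon$, one has $N(n,\varepsilon)\ge c\,\varepsilon^{-(n-1)}$. This many scenarios are required by a program with fixed recourse, bounded data and a single second-stage constraint.*

**Proof.** After scaling by $3$, we may compare resolvents on $3\mathbb B$. Let $\xi$ be uniform on the unit sphere. Let the second stage have zero cost and require $y=1-\langle\xi,x\rangle\ge0$. The true resolvent is then the projection onto $\mathbb B$. The resolvent $J$ of $A_Q$ is the projection onto $\{x\mid\langle\xi_i,x\rangle\le1,\ i\le N\}$. Suppose they differ by at most $\varepsilon<1$.

For a unit vector $e$, the point $x=J(2e)$ is within $\varepsilon$ of $e$, and $\langle\xi_i,x\rangle=1$ for some $i$. The point $z=x+\xi_i$ has $2\le|z|\le3$ and $J(z)=x$. Hence $e'=z/|z|$ is within $\varepsilon$ of $x$.

Since $\xi_i=(|z|-1)e'+(e'-x)$ is a unit vector, $|\xi_i-e'|\le2\varepsilon$, and so $|\xi_i-e|\le4\varepsilon$. The atoms thus form a $4\varepsilon$-net of the sphere, which requires $N\ge c\,\varepsilon^{-(n-1)}$. □

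The next integrand is a maximum of affine pieces indexed by a packing, a device used by Feldman [**6**]. Here the randomness is placed in one extra coordinate of the slopes, so that it moves the solution at first order.

**Theorem 5.2.** *There are absolute constants $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$,*
$$N_b(5,\varepsilon)\ge c\,\varepsilon^{-2},\qquad\qquad N_b(n,\varepsilon)\ge c\,n\,\varepsilon^{-2}\log(1/\varepsilon)\quad(n\ge6).$$
*This many scenarios are required by linear programs with fixed complete recourse, depending on $n$ and $\varepsilon$.*

**Proof.** We first recall a standard fact. There is an absolute integer $C_0$ such that, for every $b\ge1$, some list $H$ of $C_0b$ vectors in $\{\pm1\}^b$ satisfies

$$\frac1{|H|}\sum_{h\in H}|\langle h,v\rangle|\ge\frac{|v|}5\qquad\text{for all }v\in\mathbb R^b. \tag{5.1}$$

To see this, choose $H$ at random. For a fixed unit vector $v$, the summands are subgaussian, with mean in $[2^{-1/2},1]$ by Khintchine's inequality. The left side therefore lies in $[\frac12,\frac32]$ with probability at least $1-2e^{-c|H|}$. For large $C_0$, some $H$ achieves this at every point of a $\frac16$-net of the sphere with at most $13^b$ points. The left side is a seminorm, so on the whole sphere it is at most $\frac95$ and at least $\frac12-\frac16\cdot\frac95=\frac15$.

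Let $k\ge1$ and $1\le b\le(20\varepsilon)^{-2}$ be integers satisfying

$$2^kC_0b\le(128\varepsilon)^{-(n-1)/2}. \tag{5.2}$$

Let $P$ be uniform on $\Xi=\{1,\dots,k\}\times\{1,\dots,b\}$. For each index $\alpha=(\sigma,h)\in\{\pm1\}^k\times H$, define $g_\alpha(i,j)=\frac12\sigma_ih_j$.

Suppose $Q$ has at most $kb/2$ atoms. Then $Q-P$ has $\ell_1$-norm at least $1$. Denote its rows by $v_1,\dots,v_k\in\mathbb R^b$. By (5.1),

$$\max_\alpha|E_Qg_\alpha-E_Pg_\alpha|=\frac12\max_{h\in H}\sum_i|\langle h,v_i\rangle|\ge\frac1{10}\sum_i|v_i|\ge\frac1{10\sqrt b}\ge2\varepsilon. \tag{5.3}$$

By (5.2) and a volume comparison, the ball of radius $\frac14$ in $\mathbb R^{n-1}$ contains points $p_\alpha$ at mutual distance at least $\sqrt{8\varepsilon}$. For $x=(x',x_n)$ put
$$f(\xi,x)=\min\big\{t\ \big|\ t\ge\langle p_\alpha,x'\rangle-\tfrac12|p_\alpha|^2+g_\alpha(\xi)\,x_n\ \text{ for all }\alpha\big\}.$$
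This is a linear recourse function with fixed complete recourse, and its subgradients lie in $\mathbb B$.

Take $\alpha$ attaining the maximum in (5.3), and let $\bar x=(p_\alpha,0)$. At $\bar x$, piece $\alpha$ exceeds any other piece $\alpha'$ by $\frac12|p_\alpha-p_{\alpha'}|^2\ge4\varepsilon$. Their slopes differ by at most $\frac32$. So for every $\xi$, piece $\alpha$ is the only active one on the open ball of radius $2\varepsilon$ about $\bar x$.

For $z=(2p_\alpha,E_Pg_\alpha)\in\mathbb B$, it follows that $J_{A_P}(z)=\bar x$. If $J_{A_Q}(z)$ lay in that open ball, it would equal $(p_\alpha,\,E_Pg_\alpha-E_Qg_\alpha)$, contradicting (5.3). Hence $\Delta(A_P,A_Q)\ge2\varepsilon$, and $N_b(n,\varepsilon)>kb/2$.

Finally, take $b=\lfloor c\,\varepsilon^{-2}\rfloor$ with $c$ so small that $2C_0b\le(128\varepsilon)^{-2}$. Then (5.2) holds with
$$k=1+\Big\lfloor\frac{n-5}2\,\log_2\frac1{128\varepsilon}\Big\rfloor ,$$
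which gives both bounds. □

Theorems 4.6 and 5.1 prove (1.3), and Proposition 2.2 and Theorem 5.2 prove (1.4). Together with Theorem 4.5, the last two results show that selection improves the worst-case exponent of independent sampling for bounded operators exactly when $n\le4$.
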